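# NEAR TIME-OPTIMAL SPLINE TRAJECTORIES THROUGH VIA POINTS: A LINEAR-TIME PLANNER AND THE CHOICE OF THE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns rest-to-rest motion through $n+1$ ordered via points, without obstacles, when selected derivatives are bounded in a common norm. Interpolating splines with knots at the via points are compared with the fastest of *all* admissible motions. The true minimum time is shown to equal an explicit sum, computed in one pass, up to a factor depending only on the highest constrained order. For every odd degree from three on, the worst-case loss of the optimally timed spline is determined up to constants, and a linear-time planner achieves the same bound. Under velocity, acceleration and jerk limits, the planned quintic spline is within an absolute constant of the true optimum. No other degree has this property uniformly over via points and limits: even with globally optimal timing, cubic splines can lose a factor of order $n^{2/3}$ and minimum-snap splines a factor of order $n^{1/2}$. For cubic splines, the loss passes from bounded to unbounded when the permitted ratio of consecutive via point distances crosses $(3+\sqrt5)/2$. Finally, consider a torque-limited revolute arm with bounded joint speed and a strict torque margin over gravity. For such an arm the planned cubic spline is time-optimal up to a constant depending only on the arm and its limits.

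## 1. INTRODUCTION.

Minimum-time planning for manipulators is usually posed in one of two ways. In the first, the geometric path is assigned and only the speed along it is sought. Bobrow et al. [1] and Shin and McKay [19] solved this problem under torque constraints, and Consolini et al. [6] gave a linear-time algorithm for its discretization.

In the second, only a sequence of via points is assigned. Lin et al. [13] interpolated them by a cubic spline and adjusted the interval times by local search, under velocity, acceleration and jerk limits. Piazzi and Visioli [17] found the globally optimal times with an interval algorithm. Guarino Lo Bianco and Piazzi [11] treated torque and Cartesian velocity limits. Their genetic/interval algorithm returns a certainly feasible estimate of the best timing. The same scheme, with splines of degree seven, underlies minimum-snap planning for aerial vehicles [15].

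All these methods optimize inside a family of splines, so even their global optimum need not be close to the fastest motion through the via points. Foehn et al. [9] abandoned polynomial trajectories for this reason, in favour of numerical optimal control. Recent fast planners such as [14] give no bound on their distance from the optimum. Two questions therefore arise. How much time does the spline parametrization lose? And is global optimization needed to come near the true minimum?

Approximation theory answers a related question when the passage times are *prescribed*. For interpolating splines of degree $2k-1$, the derivative of order $k$ is stable on every mesh by Shadrin's theorem [18], and so is that of order $k-1$ (Volkov [21]). The other derivatives are not [3, 20]. It follows that optimally timed splines lose only a constant factor if just these two orders are constrained. This does not say how to find good times, nor whether free times can cure the other instabilities.

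This paper answers both questions up to constant factors, for rest-to-rest motion without obstacles and with all limits expressed in one norm. The true minimum time is estimated by an explicit formula (Proposition 1), which leads to a spline planner with linear running time (Proposition 2). A matching lower bound (Proposition 3) gives the order of the worst-case ratio between the best spline time and the true minimum time, over all limits and all sequences of at most $n+1$ via points. The most common cases are the following.

| Constrained derivatives | cubic | quintic | degree 7 | odd degree $\ge 9$ |
|---|---|---|---|---|
| velocity, acceleration | $1$ | $1$ | $n^{1/2}$ | $n^{1/2}$ |
| velocity, acceleration, jerk | $n^{2/3}$ | $1$ | $n^{1/2}$ | $n^{2/3}$ |

The constants do not depend on the via points, the number of joints, the norm or the limits. We know of no earlier planner with a guarantee of this kind.

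The formula sums roots of lengths of nearly straight pieces. Sums of this type were used to study smooth reparametrization by Laczkovich and Preiss [12] for real functions, and by Duda and Zajíček [8] for curves with a bounded second derivative. Here no curve is given, several orders are constrained together, and the pieces must be recognized from finitely many points.

The problem is posed in §2, and the minimum time is estimated in §3. The planner is described in §4 and the lower bounds are proved in §5. In §6 we find the via point spacing at which jerk-limited cubic splines start to fail (Proposition 4). The manipulator problem of [11] is treated in §7 (Proposition 5).

**Notation.**

The symbol $|\cdot|$ denotes an arbitrary norm on $\mathbb R^m$, and also the length of an interval. The essential supremum of $|g|$ on $I$ is $\|g\|_I$, and $I$ is omitted when it is the whole domain. Divided differences are written $[x_i,\dots,x_{i+j}]q$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the orders and degrees involved unless otherwise stated. The two-sided relation is $X\asymp Y$.

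Operation counts refer to real arithmetic, comparisons and roots of fixed order. We assume that the norm and a norming functional of a vector cost $O(m)$ operations, as they do for Euclidean and weighted maximum norms.

## 2. MINIMUM-TIME PLANNING THROUGH VIA POINTS.

Let $q_0,\dots,q_n\in\mathbb R^m$ be via points with $\ell_i:=|q_i-q_{i-1}|>0$. Let $R$ be a finite set of positive integers with $s:=\max R\ge2$, and let $A_r>0$ be given for $r\in R$.

A *motion* of duration $T$ is a function $f\in W^{s,\infty}(\mathbb R;\mathbb R^m)$, constant on each side of $[0,T]$, such that $f(t_i)=q_i$ for some times $0=t_0<\dots<t_n=T$. It is *admissible* if

$$\|f^{(r)}\|\le A_r,\qquad r\in R. \tag{1}$$

The *true minimum time* $T^*$ is the infimum of the durations of admissible motions. We put $I_i:=[t_{i-1},t_i]$ and $h_i:=|I_i|$. Slowing a motion by a factor $\lambda$ divides its $r$-th derivative by $\lambda^r$. It therefore suffices to meet (1) up to constants.

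A *spline of degree $d$* through the via points is a function $p\in C^{d-1}[0,T]$, polynomial of degree at most $d$ on each $I_i$, with $p(t_i)=q_i$. For $d=2k-1\ge3$ it is *complete* if its derivatives of orders $1,\dots,k-1$ vanish at $0$ and $T$. Each timing determines exactly one complete spline, through a banded linear system.

For odd $d\ge s$, let $T_d$ be the infimum of the durations of complete splines that satisfy (1) on $(0,T)$. If $s\le k$, these splines are admissible motions. If $s>k$, the definition tolerates jumps of the higher derivatives at the start and at the end.

Three known facts will be used. They extend to any norm by applying linear functionals.

**Property 1** (Landau–Kolmogorov; [7, Ch. 2]) *If $0<w\le|I|$ and $0\le j\le r$, then*
$$\|g^{(j)}\|_I\lesssim w^{-j}\|g\|_I+w^{r-j}\|g^{(r)}\|_I .$$

**Property 2** (from [16, Lemma 2.1], which rests on [18]) *Let $P$ be the orthogonal projector of $L^2[0,T]$ onto the $C^{k-2}$ splines of degree $k-1$ with knots $t_i$. There is $\theta\in(0,1)$, depending only on $k$, such that*
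$$\|Pg\|_{I_i}\lesssim\sum_j\theta^{|i-j|}\|g\|_{I_j}.$$

**Property 3** (de Boor; [7, Ch. 5]) *On any knot sequence, the coefficients of a spline $g$ in the B-spline basis that sums to one are $\lesssim\|g\|$.*

## 3. AN EXPLICIT ESTIMATE OF THE MINIMUM TIME.

### 3.1 THE SPLITTING PROCEDURE.

For a length $\Lambda>0$ define

$$D(\Lambda):=\max_{r\in R}(\Lambda/A_r)^{1/r},\qquad E(\Lambda):=\max_{r\in R,\ r\ge2}(\Lambda/A_r)^{1/r}.$$

Both functions are increasing and countably subadditive.

Let $\beta_1(\Lambda),\dots,\beta_s(\Lambda)$ be the greatest log-convex sequence such that

$$\beta_1\le\Lambda,\qquad \beta_r\le A_rE(\Lambda)^r\quad(r\in R,\ r\ge2). \tag{2}$$

The constant sequence $\Lambda$ satisfies (2), with equality for some $r\ge2$. Hence $\beta$ is nondecreasing, and

$$\beta_j=\Lambda\quad\text{for } j\le\min(R\setminus\{1\}),\qquad \beta_i\beta_j\le\Lambda\,\beta_{i+j-1}\quad\text{for } i+j-1\le s. \tag{3}$$

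For instance, $R=\{1,2,3\}$ gives $\beta=(\Lambda,\Lambda,A_3E(\Lambda)^3)$.

For each $a<n$ fix a linear functional $\xi=\xi_a$ of norm one with $\xi(q_{a+1}-q_a)=\ell_{a+1}$. Given $b>a$, put $x_i:=\xi(q_i-q_a)$ and $\Lambda:=x_b$. The stretch $(a,b)$ is called *flat*, with *extent* $\Lambda$, if $x_a<\dots<x_b$ and

$$\Lambda^j\,\big|[x_i,\dots,x_{i+j}]q\big|\le2\beta_j(\Lambda),\qquad 1\le j\le s,\quad a\le i\le b-j. \tag{4}$$

A single segment is always flat. The via points are split into *runs* as follows.

1. Set $a:=0$.
2. Set $b:=a+1$.
3. While $b<n$ and $(a,b+1)$ is flat, set $b:=b+1$.
4. Output the run $(a,b)$ and its extent.
5. If $b<n$, set $a:=b$ and go to step 2.

Each new point creates at most $s$ new divided differences, and test (4) needs only the running maximum for each order. The procedure thus takes $O(mn)$ operations. The extents of the runs are denoted by $\Lambda_\nu$.

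### 3.2 A MOTION ALONG THE RUNS.

The first part of the next proof is classical; compare Whitney [22] and de Boor's treatment of Favard's problem [2].

**Lemma 1** *Let $B_1,\dots,B_s$ be positive and log-convex. Suppose that data in $\mathbb R^m$ at nodes $y_0<\dots<y_N$ have all consecutive divided differences of order $j$ bounded by $B_j$, for $1\le j\le s$. Then they have an interpolant $G$ on $\mathbb R$ with $\|G^{(j)}\|\lesssim B_j$ for $1\le j\le s$. If $s\ge2$, $G$ can be taken of class $C^\infty$.*

**Proof:** *First part.* Suppose instead that the divided differences of orders $0,\dots,s$ are bounded by one. We construct a smooth interpolant whose derivatives of orders $0,\dots,s$ are $\lesssim1$.

By a partition of unity, it suffices to work on an interval of length two, with the nodes that it contains. If there are at most $s$ of them, Newton's polynomial will do. Otherwise let $P_i$ be the polynomial of degree less than $s$ that interpolates at $y_i,\dots,y_{i+s-1}$. Let $\zeta$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

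$$G(y):=P_0(y)+\sum_i\zeta\Big(\frac{y-y_i}{y_{i+s}-y_i}\Big)(P_{i+1}-P_i)(y).$$

The polynomial $P_{i+1}-P_i$ is a divided difference of order $s$ times $(y_{i+s}-y_i)\prod_{l=1}^{s-1}(y-y_{i+l})$. At a node $y_l$ the sum therefore telescopes to $P_{\max(0,l-s+1)}(y_l)$, so $G$ interpolates. At any point $y$, $G$ is one of the $P_i$ plus at most $s$ terms with $y_i<y<y_{i+s}$. The $j$-th derivative of each such term is $\lesssim(y_{i+s}-y_i)^{s-j}\lesssim1$.

*Second part.* We use induction on $s$. For $s=1$ take the broken line, extended by constants. For $s\ge2$, let $G_0$ be the interpolant for $s-1$, and put $w:=B_{s-1}/B_s$. Let $G_1$ be the convolution of $G_0$, at scale $w$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s$ vanish. Then

$$\|G_1^{(j)}\|\lesssim B_j\quad(1\le j\le s),\qquad \|(G_0-G_1)^{(j)}\|\lesssim B_sw^{s-j}\quad(0\le j<s).$$

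Subtract the values of $G_1$ from the data. The residual has divided differences $\lesssim B_sw^{s-j}$ for $0\le j\le s$, where the case $j=s$ follows from the hypothesis and the bound on $G_1^{(s)}$. By the first part, rescaled, the residual has a smooth interpolant $G_2$ with $\|G_2^{(j)}\|\lesssim B_sw^{s-j}$. Log-convexity gives $B_sw^{s-j}\le B_j$, so $G_1+G_2$ is the required function. □

By (4) and Lemma 1, each run has a smooth curve $G_\nu$ with $G_\nu(x_i/\Lambda_\nu)=q_i$ and $\|G_\nu^{(j)}\|\lesssim\beta_j(\Lambda_\nu)$. For a single segment we take $G_\nu$ affine.

For an integer $K\ge s$, the function

$$\varphi(y):=\frac{y^K}{y^K+(1-y)^K},\qquad\text{with inverse}\quad \varphi^{-1}(y)=\frac{y^{1/K}}{y^{1/K}+(1-y)^{1/K}}, \tag{5}$$

is an increasing bijection of $[0,1]$. Its derivatives of orders $1,\dots,K-1$ vanish at both ends. Given durations $H_\nu>0$, let $\tau_\nu:=\sum_{\mu<\nu}H_\mu$ and define the *guide motion*

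$$f(t):=G_\nu\big(\varphi((t-\tau_\nu)/H_\nu)\big),\qquad \tau_\nu\le t\le\tau_\nu+H_\nu. \tag{6}$$

Extended by constants, it belongs to $W^{K,\infty}$. Since $\beta$ is nondecreasing, the chain rule gives

$$|f^{(j)}|\lesssim\beta_j(\Lambda_\nu)H_\nu^{-j}\quad\text{on run }\nu,\qquad 1\le j\le s. \tag{7}$$

### 3.3 OPTIMALITY ANALYSIS.

For a speed $v>0$ let
$$\sigma(v):=\max_{r\in R,\ r\ge2}(v/A_r)^{1/(r-1)}.$$
Directly from the definitions,

$$E(v\sigma(v))=\sigma(v),\qquad W\le E(vW)\quad\text{for }0<W\le\sigma(v). \tag{8}$$

The next lemma says that via points passed at nearly constant velocity form a flat stretch.

**Lemma 2** *There is $\delta\in(0,1/7]$, depending only on $s$, with the following property. Let $f$ be a motion with $\|f^{(r)}\|\le\delta A_r$ for $r\in R$. Suppose that, for some vector $v\ne0$, we have $|f'-v|\le\delta|v|$ on $[t_a,t_b]$ and $t_b-t_a\le\sigma(|v|)$. Then $(a,b)$ is flat.*

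**Proof:** Put $W:=t_b-t_a$, $u:=Wv$, $L:=|u|$, and $F(y):=f(t_a+Wy)-q_a$ for $y\in[0,1]$. Then $|F'-u|\le\delta L$. The vector $q_{a+1}-q_a$ is a positive multiple of an average $\bar u$ of $F'$, so $\xi(\bar u)=|\bar u|\ge(1-\delta)L$. Consequently

$$(1-3\delta)L\le\xi(F')\le|F'|\le(1+\delta)L. \tag{9}$$

In particular $L\le2\Lambda$, and (8) gives $W\le E(L)\le2E(\Lambda)$.

The function $\tilde F(y):=F(y)-uy$ therefore satisfies $\|\tilde F^{(i)}\|\lesssim\delta\beta_i$ at every index $i$ where (2) holds with equality. Any other index lies between two such indices $i<l$, between which $\log\beta$ is affine. Apply Property 1 to $\tilde F^{(i)}$ with $w=(\beta_i/\beta_l)^{1/(l-i)}\le1$. We obtain

$$\|F^{(j)}\|\lesssim\delta\beta_j,\qquad 2\le j\le s.$$

By (9), $c:=\xi(F)/\Lambda$ is an increasing bijection of $[0,1]$ with $c'\ge1/2$, so the $x_i$ increase. Also $\|c^{(j)}\|\lesssim\delta\beta_j/\Lambda$ for $j\ge2$. The curve $G:=F\circ c^{-1}$ satisfies $G(x_i/\Lambda)=q_i-q_a$, and $|G'|\le2\Lambda$ by (9).

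For $j\ge2$, induction shows that $G^{(j)}\circ c$ is a fixed linear combination of terms

$$F^{(l)}\,c^{(j_1)}\cdots c^{(j_e)}\,(c')^{-j-e},\qquad l\ge1,\quad j_i\ge2,\quad (l-1)+\sum_i(j_i-1)=j-1.$$

Each term contains a derivative of order at least two, so by (3) it is $\lesssim\delta\beta_j$. For small $\delta$ we get $\|G^{(j)}\|\le2\beta_j$. A divided difference is bounded by the corresponding derivative, so (4) holds. □

It remains to control the places where the velocity changes appreciably. For scalar functions, the next lemma follows from the estimate of Colombini, Jannelli and Spagnolo [5] for roots of smooth functions, as extended by Tarama; see Ghisi and Gobbino [10]. We give a direct proof, whose constant does not depend on the dimension.

**Lemma 3** *Let $r\ge1$ and $0<\delta\le1$. Let $g\in W^{r,\infty}(\mathbb R;\mathbb R^m)$ vanish outside $[0,T]$, with $\|g^{(r)}\|\le1$. Let $J_\alpha\subset[0,T]$ be nonoverlapping compact intervals, and let $v_\alpha>0$. Suppose that $|g|\le2v_\alpha$ on $J_\alpha$, and that the values of $g$ at the ends of $J_\alpha$ differ by at least $\delta v_\alpha$ in norm. Then*
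$$\sum_\alpha v_\alpha^{1/r}\le C(r,\delta)\,T.$$

**Proof:** Constants may depend on $\delta$, and the family may be assumed finite. Put $w_\alpha:=v_\alpha^{1/r}$. Since $\delta v_\alpha\le2\|g\|\le2T^r$, we have $w_\alpha\lesssim T$.

Let $C_0\ge1$ be the constant of Property 1 for $j=1$, and put $\varepsilon:=\delta/(7C_0)$. The intervals with $|J_\alpha|\ge\varepsilon w_\alpha$ contribute at most $T/\varepsilon$ and are discarded. To each remaining interval we attach an interval $U_\alpha$ of length comparable to $w_\alpha$, and we show that the $U_\alpha$ have bounded overlap.

Choose an interval $Q_\alpha\supset J_\alpha$ of length $w_\alpha$, and let $\mu_\alpha:=\|g\|_{Q_\alpha}$. On $Q_\alpha$ we have $|g'|\le C_0(\mu_\alpha+v_\alpha)/w_\alpha$. Hence $\delta v_\alpha\le\varepsilon C_0(\mu_\alpha+v_\alpha)$, that is, $\mu_\alpha\ge6v_\alpha$. Next to a maximum point of $|g|$ there is thus an interval $Q'_\alpha\subset Q_\alpha$, of length $w_\alpha/(4C_0)$, on which $|g|\ge\mu_\alpha/2\ge3v_\alpha$. Let $U_\alpha$ be its middle third. Its length is $cw_\alpha$, where $c:=1/(12C_0)$.

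Fix a time $t$. Suppose that $t\in U_\alpha\cap U_\gamma$ and $w_\gamma\le cw_\alpha$. Then $J_\gamma\subset Q_\gamma\subset Q'_\alpha$, which contradicts $|g|\le2v_\gamma$ on $J_\gamma$. So the indices with $t\in U_\alpha$ all satisfy $cw\le w_\alpha\le w$, where $w$ is the largest of their $w_\alpha$. Put $v:=w^r$ and $\eta:=\delta c^r$. The corresponding $J_\alpha$ lie in $[t-w,t+w]$. On each of them $|g|\le2v$, and the increment of $g$ is at least $\eta v$.

Cut $[t-w,t+w]$ into boundedly many pieces, on each of which $g$ is within $\eta v/4$ of a Taylor polynomial $P$ of degree less than $r$. Boundedly many $J_\alpha$ contain a cut point. On each of the others, $|P|\le3v$ and the increment of $P$ is at least $\eta v/2$.

The values of $P$ lie in a subspace of dimension at most $r$. In an Auerbach basis of that subspace, coordinates satisfy $\max_l|z_l|\le|z|\le\sum_l|z_l|$. Each coordinate of $P$ has at most $r$ intervals of monotonicity. Its variation on the set where its modulus is at most $3v$ is therefore at most $6rv$. Hence a piece contains at most $12r^2/\eta$ of these $J_\alpha$.

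The $U_\alpha$ thus have bounded overlap. They lie in an interval of length $\lesssim T$, so $\sum w_\alpha\lesssim T$. □

**Proposition 1** *For any via points, dimension, norm and limits, the runs produced by the splitting procedure satisfy*

$$T^*\asymp\sum_\nu D(\Lambda_\nu),$$

*with constants depending only on $s$.*

**Proof:** Take $H_\nu=D(\Lambda_\nu)$ and $K=s$ in (6). By (2) and (7), $\|f^{(r)}\|\lesssim A_r$ for all $r\in R$. This gives $T^*\lesssim\sum D(\Lambda_\nu)$.

Conversely, take any admissible motion and slow it by the factor $1/\delta$, with $\delta$ from Lemma 2. Call the result $f$ and its duration $T$. It suffices to prove $\sum D(\Lambda_\nu)\lesssim T$.

In each component of the open set $\{f'\ne0\}$ choose a point, and proceed from it in both directions. From a point where the velocity is $v$, advance until the time $\sigma(|v|)$ has elapsed or $|f'-v|$ reaches $\delta|v|$, whichever occurs first, and then restart. The resulting compact *cells* $J_\alpha$ stay inside the component. By continuity they cannot accumulate at one of its points, so they cover it. Let $v_\alpha$ be the speed at the point from which $J_\alpha$ was started.

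Cells of the first kind have $\sigma(v_\alpha)=|J_\alpha|$. To the cells of the second kind apply Lemma 3, with $g=f'/A_r$ and order $r-1$, for each $r\in R\setminus\{1\}$. Together these give $\sum_\alpha\sigma(v_\alpha)\lesssim T$. The path length $\lambda_\alpha$ travelled during $J_\alpha$ is at most $2v_\alpha\sigma(v_\alpha)$. Hence, by (8),

$$\sum_\alpha E(\lambda_\alpha)\le2\sum_\alpha\sigma(v_\alpha)\lesssim T.$$

A cell cannot contain the time intervals of two consecutive runs $(a,b)$ and $(b,b')$. Otherwise $(a,b+1)$ would be flat by Lemma 2, and step 3 would not have stopped at $b$. Each cell therefore overlaps at most three runs.

The extent of a run is at most the sum of the $\lambda_\alpha$ over the cells that overlap it. Subadditivity gives
$$\sum_\nu E(\Lambda_\nu)\le3\sum_\alpha E(\lambda_\alpha)\lesssim T.$$
Finally, if $1\in R$, then $\sum\Lambda_\nu\le\int|f'|\le A_1T$. □

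## 4. PROBLEM SOLUTION USING SPLINES OF ODD DEGREE.

Fix $k\ge2$ with $s\le2k-1$, and define the *critical order*

$$r^*:=\max\big(\{1\}\cup(R\setminus\{k-1,k\})\big). \tag{10}$$

Fix also $\kappa\in(0,1)$, depending only on $k$, with $\kappa^k>\theta$, where $\theta$ comes from Property 2. The planner is the following.

1. If $s>k$, set $R':=\emptyset$. Otherwise set $R':=\{r\in R: r\ge\max(2,k-1)\}$.
2. If $R'=\emptyset$, take every segment as a run, with extent equal to its length. Otherwise apply the splitting procedure with $R'$ in place of $R$.
3. Set $H_\nu:=\max_\mu\kappa^{|\nu-\mu|}D(\Lambda_\mu)$, where $D$ uses all of $R$.
4. Give the points of run $\nu$ the times $t_i:=\tau_\nu+H_\nu\,\varphi^{-1}(x_i/\Lambda_\nu)$, with $K=k$ in (5).
5. Compute the complete spline $p$ of degree $2k-1$ for these times.
6. Let $M_r$ be the largest norm of a Bernstein coefficient of $p^{(r)}$ on the intervals $I_i$. Multiply all times by $\max_{r\in R}(M_r/A_r)^{1/r}$.

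Step 3 takes one forward and one backward sweep. Since $\|p^{(r)}\|\le M_r\lesssim\|p^{(r)}\|$, step 6 enforces the semi-infinite constraints (1) throughout $(0,T)$. The curves $G_\nu$ appear only in the analysis.

We need a local form of the stability results of [18, 21].

**Lemma 4** *Let $f\in W^{k,\infty}[0,T]$ have vanishing derivatives of orders $1,\dots,k-1$ at both ends. Let $p$ be its complete spline interpolant at the $t_i$. Then $p^{(k)}=Pf^{(k)}$, and*

$$\|p^{(l)}\|_{I_i}\lesssim\sum_j\theta^{|i-j|}\|f^{(l)}\|_{I_j},\qquad l=k-1,\ k.$$

**Proof:** Integration by parts shows that $(f-p)^{(k)}$ is orthogonal to the splines of degree $k-1$. So $p^{(k)}=Pf^{(k)}$, and the case $l=k$ is Property 2.

Let $t\in I_i$, and let $\chi$ be the indicator function of $[0,t]$. Then

$$p^{(k-1)}(t)=\int\chi\,Pf^{(k)}=\int(P\chi)f^{(k)}=-\int(P\chi)'f^{(k-1)}.$$

Let $B$ be the sum of the B-splines of degree $k-1$ that do not vanish identically on $[0,t_i]$. Then $|\chi-B|\le1$, and $\chi=B$ outside $I_i\cup\dots\cup I_{i+k-1}$. Moreover $P\chi=B+P(\chi-B)$. The variation of a polynomial on an interval is $\lesssim$ its maximum modulus there. By Property 2, the variation of $P\chi$ on $I_j$ is therefore $\lesssim\theta^{|i-j|}$. This proves the case $l=k-1$. □

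**Proposition 2** *In $O(mn)$ operations, the planner returns a complete spline of degree $2k-1$ that satisfies (1) on $(0,T)$ and has duration*

$$T\le C_k\,n^{1-1/r^*}\,T^*,$$

*where $C_k$ depends only on $k$. In particular, if $R\subseteq\{1,k-1,k\}$, this spline is an admissible motion and $T\le C_kT^*$.*

**Proof:** We show first that the factor in step 6 is bounded, and then estimate $\sum H_\nu$.

*First part.* Let $f$ be the guide motion (6) for the runs of step 2, with $K=k$. It passes the via points at the times of step 4. By (3) and (7), or directly when the runs are single segments, $|f^{(j)}|\lesssim\Lambda_\mu H_\mu^{-j}$ on run $\mu$ for $1\le j\le k-1$.

Fix $r\in R$ and an interval $I_i$ of run $\nu$. If $I_j$ belongs to run $\mu$, then $\Lambda_\mu\le A_rH_\mu^r$. Moreover $H_\mu/H_\nu$ lies between $\kappa^{|i-j|}$ and $\kappa^{-|i-j|}$. Since $|r+1-k|\le k$, it follows that

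$$\|f^{(k-1)}\|_{I_j}\lesssim A_rH_\nu^{r+1-k}\kappa^{-k|i-j|}.$$

Let $U$ be the union of the $I_j$ with $|j-i|\le k$, so that $|U|\lesssim H_\nu$. Since $\theta<\kappa^k$, Lemma 4 gives

$$\|p^{(k-1)}\|_U+\|f^{(k-1)}\|_U\lesssim A_rH_\nu^{r+1-k}. \tag{11}$$

There are three cases.

- Let $r\le k-1$. The function $p-f$ has at least $k$ zeros in $U$, since $0$ and $T$ count $k$ times each. Rolle's theorem, applied to each linear functional of $p-f$, gives $\|(p-f)^{(r)}\|_U\le|U|^{k-1-r}\|(p-f)^{(k-1)}\|_U\lesssim A_r$. Also $\|f^{(r)}\|\lesssim A_r$.
- Let $r=k\in R'$. Then $\|f^{(k)}\|\lesssim A_k$ by (2) and (7), and Lemma 4 applies.
- In the remaining case $r\ge k$ and $s>k$, so $h_i=H_\nu$. Markov's inequality and (11) give $\|p^{(r)}\|_{I_i}\lesssim A_r$.

Thus $\|p^{(r)}\|\lesssim A_r$ in all cases.

*Second part.* Summing geometric series gives $\sum H_\nu\lesssim\sum D(\Lambda_\nu)$. The orders in $R'$ contribute $\lesssim T^*$ to the last sum, by Proposition 1 applied to $R'$.

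Every order $r\in R\setminus R'$ satisfies $r\le r^*$. An admissible motion of duration $T'$ starts at rest, so its path length is at most $A_r(T')^r$. Hence $\sum\Lambda_\nu\le A_r(T^*)^r$, and Hölder's inequality gives

$$\sum_\nu(\Lambda_\nu/A_r)^{1/r}\le n^{1-1/r}T^*\le n^{1-1/r^*}T^*.\qquad\square$$

## 5. A LOWER BOUND FOR EVERY TIMING.

No choice of times improves the exponent of Proposition 2. The next result also covers even degrees, and the two free knots used in [11, 13].

**Proposition 3** *Let $r\in R$ and $2\le r\le d$. Suppose that $d\le2r-2$ or $d\ge2r+2$. There is $c=c(d)>0$ such that, for every large $n$, there are limits and at most $n+1$ via points in the plane, with the maximum norm, for which the following holds. Every spline of degree $d$ through them with $\|p^{(r)}\|\le A_r$ has duration at least*

$$c\,n^{1-1/r}\,T^*.$$

*This is true for any end conditions, and even if up to $cn$ additional simple knots are allowed. If $r=s$, the limits can be prescribed arbitrarily.*

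**Proof:** *The via points.* Let $A_r=1$, and let $N\asymp n$ be an integer with $(N+2)(r+2)\le n$. Let $1/\varepsilon$ be a large integer. Define a smooth function $Y_0$ as follows.

- If $d\le2r-2$, let $Y_0$ be a fixed function of period two, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,3/2]$.
- If $d\ge2r+2$, let $Y_0(x):=\varepsilon^r\cos(\pi x/\varepsilon)$.

In both cases the derivatives of $Y_0$ up to order $r$ are bounded independently of $\varepsilon$.

For $j=0,\dots,N$, *cluster* $j$ consists of the points $(x,\eta Y_0(x))$ with $x=j+l\varepsilon$ and $0\le l\le r+1$. The segment between two consecutive clusters is called a *gap*. Before cluster $0$, place $r-1$ further points on the line $x=0$, at unit spacing.

A smooth motion can travel along that line, stop, and then follow the graph of $\eta Y_0$, with a rest-to-rest abscissa of duration $\asymp N^{1/r}$. For sufficiently small $\eta=\eta(N)>0$, independent of $\varepsilon$, its $r$-th derivative can be kept below one. Once $\varepsilon$ has been fixed, choose the other limits so large that this motion is admissible. Then $T^*\lesssim N^{1/r}$.

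*Clusters are crossed slowly.* Let $p=(X,Y)$ be a spline through the points with $\|p^{(r)}\|\le1$, at first without additional knots. We may assume that $T\le N$. Since $X$ has $r$ zeros, Rolle's theorem gives $|X'|\le N^{r-1}$. The abscissa increases by at least $1/2$ across a gap, so each gap lasts at least $N^{1-r}/2$.

Let $w_j$ be the time spent in cluster $j$. We claim that, for $1\le j\le N-2$,

$$\max(w_j,w_{j+1})\ge c_N\,\varepsilon^{r/(r+1)}, \tag{12}$$

where $c_N>0$ does not depend on $\varepsilon$ or $p$.

Suppose first that $d\le2r-2$, and that $w:=\max(w_j,w_{j+1})\le1$. The ordinates within a cluster are equal. By Rolle's theorem, $|Y^{(l)}|\le w$ at both ends of the gap between the two clusters, for $1\le l\le r-1$. On that gap $Y'$ is a polynomial of degree at most $2r-3$, so it is determined by these Hermite data. Hence $|Y'|\lesssim wN^{r-2}$ there. Since $Y$ changes by $\eta$ across the gap, $w\gtrsim\eta N^{1-r}$, which implies (12).

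Suppose now that $d\ge2r+2$. By Property 3, the B-spline coefficients of $Y^{(r)}$ are $\lesssim1$. By the differentiation formula, each B-spline coefficient of $Y^{(r+1)}$ is then $\lesssim$ the reciprocal of the length of the corresponding support. That support either reaches an end of $[0,T]$ or consists of $d-r\ge r+2$ knot intervals. A cluster has only $r+1$ intervals, so any support that overlaps cluster $j$ contains a whole adjacent gap. Thus $|Y^{(r+1)}|\lesssim N^{r-1}$ on the cluster.

On the other hand, the values of $Y$ at the $r+2$ points of the cluster alternate between $\pm\eta\varepsilon^r$. Their divided difference of order $r+1$ has modulus at least $\eta\varepsilon^r/w_j^{r+1}$. Comparing the two estimates gives (12).

*Slow crossings cost time.* The abscissa increases by $(r+1)\varepsilon$ across a cluster. By (12), we can fix $\varepsilon$ so small that each pair of consecutive interior clusters contains an instant with $X'\le1/(4N)$. Every gap contains an instant with $X'\ge1/(2N)$.

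Consider a group of $2r$ consecutive interior clusters, crossed in total time $W$. Within it, $Z:=X'-1/(3N)$ has at least $r-1$ zeros, and $|Z^{(r-1)}|\le1$. So $|Z|\le W^{r-1}$ there. At some instant in a gap of the group,
$$Z\ge\frac1{2W}-\frac1{3N}\ge\frac1{6W}.$$
Hence $W\ge1/6$. There are $\lfloor(N-1)/(2r)\rfloor$ disjoint groups, so $T\gtrsim N\gtrsim n^{1-1/r}T^*$.

The argument for a group only requires that no additional knot lie in the group or in its two adjacent gaps. An additional knot thus excludes at most two groups, and for small $c$ half of the groups remain.

Finally, let $r=s$ and let the limits be prescribed. Multiply times by $\lambda$ and lengths by $A_r\lambda^r$. As $\lambda\to0$, the lower derivatives of the reference motion tend to zero, while the ratio of the durations is unchanged. □

If $r^*>1$, then $r=r^*$ and $d=2k-1$ satisfy the hypothesis of Proposition 3. Together with Proposition 2, this gives the classification summarized in §1.

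**Corollary** *Let $k\ge2$ and $2\le s\le2k-1$. The supremum of $T_{2k-1}/T^*$ over all dimensions, norms, limits and sequences of at most $n+1$ via points is $\asymp n^{1-1/r^*}$. It is bounded in $n$ if and only if $R\subseteq\{1,k-1,k\}$.*

For $R=\{1,2,3\}$, Proposition 3 applies with $r=3$ to $d=3,4$, and with $r=2$ to every $d\ge6$. Thus *five is the only degree, odd or even, whose loss under velocity, acceleration and jerk limits is bounded uniformly over via points and limits.*

## 6. A SPACING THRESHOLD FOR JERK-LIMITED CUBIC SPLINES.

The via points of §5 are tightly clustered. For cubic splines, much milder irregularity already causes an unbounded loss. Call the via points *$\rho$-spaced* if $1/\rho\le\ell_{i+1}/\ell_i\le\rho$ for all $i$, and let
$$\rho_*:=(3+\sqrt5)/2.$$

This number is the classical critical mesh ratio for cubic interpolation at prescribed knots [4, 23]. The next lemma is a variant of those results and uses the recurrence studied in [4]. A positive sequence $(h_i)$ is said to have *rate* $\rho$ if $h_i/h_j\le C\rho^{|i-j|}$ for all $i,j$. In this section, constants may depend on the rates and on such constants $C$, but never on $n$.

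**Lemma 5** *In Lemma 4 let $k=2$ and $f\in W^{3,\infty}$. If $(h_i)$ has rate $\rho'<\rho_*$, then $\|p'''\|\lesssim\|f'''\|$.*

**Proof:** It suffices to treat scalar functions. Let $u$ be bounded and supported in $I_j$, and define $e$ by $e''=Pu-u$ and $e(0)=e'(0)=0$. By orthogonality, $e$ vanishes at all the knots. To the left of $I_j$ it is a cubic spline, and for $1\le l<j$ the numbers $v_l:=|e'(t_l)|$ and $w_l:=|Pu(t_l)|$ obey

$$v_l=2v_{l-1}+h_lw_{l-1}/2,\qquad w_l=6v_{l-1}/h_l+2w_{l-1}.$$

Hence $v_l\asymp h_lw_l$ and $\|Pu\|_{I_l}=w_l$. Unless all these numbers vanish, for $l\ge2$ we have $v_l/v_{l-1}=2+z/2$ and $w_l/w_{l-1}=2+6/z$, where $z:=h_lw_{l-1}/v_{l-1}$.

At $z_*:=6/(\rho_*-2)$ these two factors equal $\rho_*^2$ and $\rho_*$. Their logarithms are convex functions of $\log z$, one increasing and one decreasing. There is therefore $\omega\in(0,1)$ such that $(2+z/2)^\omega(2+6/z)^{1-\omega}$ attains its minimum at $z_*$. So $v_l^\omega w_l^{1-\omega}\asymp h_l^\omega w_l$, where the left side grows at each step by a factor of at least $\rho_*^{1+\omega}$.

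Using $\|Pu\|\lesssim\|u\|$, and arguing symmetrically to the right of $I_j$, we find

$$\frac{\|Pu\|_{I_i}}{h_i}\lesssim\frac{\|u\|}{h_j}\Big(\frac{h_j}{h_i}\,\rho_*^{-|i-j|}\Big)^{1+\omega}\lesssim\frac{\|u\|}{h_j}\Big(\frac{\rho'}{\rho_*}\Big)^{|i-j|}.$$

Write $f''$ as its broken-line interpolant plus $\sum u_j$, where $u_j$ is supported in $I_j$ and $\|u_j\|\le h_j\|f'''\|$. The projector reproduces the broken line, whose slopes are at most $\|f'''\|$. The slope of $Pu_j$ on $I_i$ is at most $2\|Pu_j\|_{I_i}/h_i$. Summing over $j$ completes the proof. □

**Proposition 4** *Let $R=\{1,2,3\}$.*

*(i) If $1\le\rho<\rho_*$, then $T_3\le C(\rho)\,T^*$ for all $\rho$-spaced via points, in any dimension and norm and for any limits.*

*(ii) If $\rho>\rho_*$, then for any given limits the ratio $T_3/T^*$ is unbounded over $\rho$-spaced via points in the plane with the maximum norm.*

**Proof:** *First part.* We construct a guide motion whose interval times have a rate below $\rho_*$. We may assume $\rho\ge2$. Fix $\alpha>0$ such that $\rho':=\rho^{1+\alpha}<\rho_*$. Take the runs of §3, and put
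$$H_\nu:=\max_\mu(\rho')^{-|\nu-\mu|}D(\Lambda_\mu).$$
By Proposition 1, $\sum H_\nu\lesssim T^*$.

Within one run, write the numbers $x_i/\Lambda_\nu$ as $0=y_0<\dots<y_N=1$, and put $d_i:=y_i-y_{i-1}$. By (4) with $j=1$, each $\Lambda_\nu d_i$ is within a factor two of the length of its segment. So $(d_i)$ has rate $\rho$. Define

$$\psi_a(y):=y^{-2/3}\big(1+a^\alpha(y+a)^{-1/3-\alpha}\big),\qquad u(y):=\psi_{d_1}(y)+\psi_{d_N}(1-y).$$

Then $Z:=\int_0^1u\asymp1$. In (6), replace $\varphi$ on this run by the inverse of $y\mapsto Z^{-1}\int_0^yu$.

With $z:=\min(y,1-y)$, the function $w:=Z/u$ satisfies $w\lesssim z^{2/3}$, $|w'|\lesssim w/z$ and $|w''|\lesssim w/z^2$. Since $\varphi'=w(\varphi)$, we get $|\varphi'|\lesssim z^{2/3}$, $|\varphi''|\lesssim z^{1/3}$ and $|\varphi'''|\lesssim1$, with $z$ evaluated at $y=\varphi$. So $f$ is still a motion and (7) still holds. In particular $\|f^{(r)}\|\lesssim A_r$ for $r=1,2,3$.

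It remains to examine the interval times. For $j>i$, summing $d_{i+1},\dots,d_j$ gives

$$y_i\le y_j\lesssim\rho^{j-i}y_i,\qquad y_j/d_j\lesssim\rho^{j-i}\,y_i/d_i,\qquad d_j/y_j\lesssim\rho^{j-i}\,d_i/y_i.$$

Thus $(y_i)_{i\ge1}$ and $(d_i/y_i)$ have rate $\rho$. Moreover

$$\int_{y_{i-1}}^{y_i}\psi_{d_1}\asymp(d_i/y_i)^{2/3}d_i^{1/3}+d_1^\alpha\,(d_i/y_i)\,y_i^{-\alpha},$$

and this sequence has rate $\rho'$. The same is true of the reflected term in $u$. So the interval times have rate $\rho'$ within each run.

The first and last interval times of run $\nu$ are $\asymp H_\nu$, and consecutive $H_\nu$ differ by a factor of at most $\rho'$. Hence the whole sequence $(h_i)$ has rate $\rho'$, with a constant depending only on $\rho$. Lemmas 4 and 5 give $\|p^{(r)}\|\lesssim A_r$ for $r=1,2,3$, which proves (i).

*Second part.* By the scaling at the end of the proof of Proposition 3, we may take $A_3=1$ and disregard the other limits.

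Put $x_0:=0$ and $x_{l+1}:=x_l+\rho^{-l}$. For $L\ge2$, a *block* consists of the abscissae $\pm x_l$, $0\le l\le L$. Place $N$ blocks end to end. Let $Y_0$ be the $2x_L$-periodic extension of a fixed smooth bump supported in $(-1,1)$, with $Y_0(0)=1$. The points $(x,N^{-2}Y_0(x))$ over these abscissae are $\rho$-spaced.

Follow the graph with a rest-to-rest abscissa of duration $N^{1/3}$. The first three derivatives of the abscissa are $\lesssim N^{2/3}$, $N^{1/3}$ and $1$, so both coordinates have jerk $\lesssim1$. Hence $T^*\lesssim N^{1/3}$, uniformly in $L$.

Suppose that the ratio is bounded. Then there is $\Gamma$ such that, for all $L$ and $N$, some complete cubic spline $(X,Y)$ through the points has jerk at most one and duration $T\le\Gamma N^{1/3}$. Since $X'$ vanishes at both ends, $|X''|\le T$. Some block is crossed in a time $W\le T/N$. Translate that block to the origin, and map its time interval affinely onto $[-x_L,x_L]$.

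After this change, $|X''|\le TW^2\le\Gamma^3/N$, so the passage times tend to the $\pm x_l$ as $N\to\infty$. The third derivative of $N^2Y$ is at most $N^2W^3\le\Gamma^3$. Let $N\to\infty$ and then $L\to\infty$ along subsequences. By the Arzelà–Ascoli theorem we obtain a $C^2$ cubic spline $S$ with knots $\pm x_l$, $l\ge0$, such that

$$|S'''|\le\Gamma^3,\qquad S(0)=1,\qquad S(\pm x_l)=0\quad(l\ge1).$$

Let $c_l$ be the value of $S'''$ on $(x_l,x_{l+1})$. For $l\ge1$, the divided difference of $S$ at $x_l,\dots,x_{l+3}$ vanishes. Writing it as an integral of $S'''$ against a quadratic B-spline gives

$$\rho^3c_l+2\rho(\rho+1)c_{l+1}+c_{l+2}=0.$$

The characteristic polynomial has two real roots, with mean $-\rho(\rho+1)<-1$. Its value at $-1$ is $(\rho+1)(\rho^2-3\rho+1)>0$. Both roots are therefore less than $-1$, and the only bounded solution is zero.

Thus, for $x\ge1$, $S$ is a quadratic polynomial with infinitely many zeros, so it vanishes. The same holds for $x\le-1$. It follows that $S(x)=(1-|x|)^3$ on $[-1,1]$. This function is not differentiable at $0$, a contradiction. □

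## 7. TORQUE CONSTRAINTS AND AN EXAMPLE.

Consider the frictionless manipulator of [11],
$$\tau=M(p)\ddot p+C(p,\dot p)+g(p),$$
where $C$ is quadratic in $\dot p$. The constraints are $|\tau_j|\le\hat\tau_j$, together with positive bounds on the linear and angular parts of the tool velocity $J(p)\dot p$. We make three assumptions.

- (a) The matrices $M$, $M^{-1}$, $J$ and the coefficients of $C$ are bounded on $\mathbb R^m$, as they are for revolute joints. Joint positions are not constrained.
- (b) For every joint, $\hat\tau_j>\sup_{p\in\mathbb R^m}|g_j(p)|$. This is the hypothesis of [11, Proposition 1], imposed on all configurations.
- (c) The constraints bound the joint speed. This holds if $|J(p)v|\ge c|v|$ for some $c>0$ and all $p,v$, or if a joint speed limit is added.

Let $T_{\min}$ be the infimum of the durations of all rest-to-rest $W^{2,\infty}$ motions through the via points that satisfy the constraints. Their paths are free, and their torques may be discontinuous.

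**Proposition 5** *Under (a)–(c) there is a constant $C$, depending only on the arm and its limits, with the following properties. For any via points, the planner finds in $O(mn)$ operations a feasible complete cubic spline of duration at most $CT_{\min}$. The optimal value of the spline problem of [11], with zero end velocities and accelerations and no positive lower bound on the interval times, lies between $T_{\min}$ and $2CT_{\min}$.*

**Proof:** By (a) and (b), there are $A_1,A_2>0$ such that $|\dot p|\le A_1$ and $|\ddot p|\le A_2$ imply all the constraints. Conversely, every feasible motion has bounded joint speed by (c), and then bounded joint acceleration by the dynamic equation. After being slowed by a fixed factor, it respects $A_1$ and $A_2$. The minimum time $T^*$ for these two limits is therefore at most a constant times $T_{\min}$. Proposition 2, with $k=2$ and $R=\{1,2\}$, provides the required spline $p$.

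The splines of [11] have two additional knots, which make the end accelerations vanish. Keep the passage times of $p$ and place these knots at $\varepsilon$ and $T-\varepsilon$. The new acceleration is a broken line with $n+1$ unknown vertex values. The interpolation and end velocity conditions say that it has the same integrals as $\ddot p$ against the $n+1$ hat functions of the original mesh.

As $\varepsilon\to0$, the matrix of this system tends to the invertible Gram matrix of the hat functions. So the vertex values tend to those of $\ddot p$. The maximum acceleration then converges, and the velocities converge uniformly. For small $\varepsilon$, the new spline slowed by a factor two is feasible. Finally, every feasible spline of [11] has duration at least $T_{\min}$. □

The two-link arm studied in [11] satisfies all three assumptions. Its joints are revolute. Its gravity torques never exceed $251$ Nm and $35$ Nm, while its limits are $260$ Nm and $50$ Nm. Its tool velocities satisfy $\omega_z=\dot p_1+\dot p_2$ and $l_1|\dot p_1|\le|v|+l_2|\omega_z|$, which gives (c). For this arm, one constant therefore bounds the loss of the planner on every sequence of via points, however long or irregular.

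## 8. CONCLUSIONS.

For rest-to-rest motion without obstacles, and with limits in a common norm, the minimum time through ordered via points can be computed in one pass up to a constant factor. A spline of degree $2k-1$ attains it up to a uniform constant exactly when the constrained orders are among $1$, $k-1$ and $k$. In that case no global optimization is needed for the guarantee. In all other cases, global optimization cannot prevent a worst-case loss that grows as a power of $n$. These results support cubic splines under the torque constraints of §7, and quintic splines once jerk is limited as well.

The constants have not been optimized or evaluated numerically. In practice the planned spline can serve as a feasible starting point for the methods of [11, 13, 17], and any improvement that they make keeps the guarantee. The borderline spacing $\rho=\rho_*$ and upper bounds for even degrees are not treated here.
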